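\documentclass[11pt]{article}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\remp}{R_{\rm emp}}
\newcommand{\rpop}{R_{\rm pop}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Bin}{{\rm Bin}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofpart}[1]{\medskip\noindent\textbf{#1}\par\nopagebreak}
\title{\textbf{A Tight Staircase Lower Bound for Uniformly Stable Algorithms with Local Influence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{liu2020} showed that a uniformly $\gamma$-stable algorithm with $L$-bounded loss can have generalization error $\Omega(\gamma+L/\sqrt n)$ with constant probability, and asked what happens at small probability $\delta$. For unrestricted algorithms, the stability term is now known to be of order $\gamma\log\frac1\delta$. The example of Liu and Lu, however, is local: one training point affects only a fraction $q=O(n^{-2})$ of the test points. We determine how far their lower bound can be improved at each level of locality $q$, and find a staircase. On a domain of size polynomial in $n/q$, we construct an algorithm whose error is nearly $(k+1)\gamma$ with probability $q^k$. We then show that no such algorithm has error slightly above $k\gamma$, plus the sampling error, with larger probability. Both statements hold up to polylogarithmic factors multiplying $q$. Hence, when $q$ is polynomially small and the sampling error is negligible, the worst-case error is $(1+o(1))\,\gamma\,\lceil \log\frac1\delta/\log\frac1q\rceil$ away from the jumps. For all values of the parameters, it is of order $\gamma+\gamma\log\frac1\delta/\log\frac eq+L\sqrt{\log(1/\delta)/n}$, capped at $L$. The best known upper and lower bounds are the case $q=1$.
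\end{abstract}

\section{Introduction}

A generalization bound says how much worse a learned predictor can be on new data than on its training set, and how often. Algorithmic stability gives such bounds without reference to a hypothesis class. It only asks how much the predictor changes when one training point is replaced. The standard measure, uniform stability \citep{bousquet2002}, records the size of this change at the worst test point. It does not record how many test points are affected. In this paper we show that the second quantity governs the tail of the generalization error.

Formally, let $S=(z_1,\dots,z_n)$ be drawn i.i.d.\ from a distribution $P$ on a standard Borel space $\Zcal=\mathcal X\times\mathcal Y$. A deterministic, measurable algorithm $\Acal$ outputs a predictor $\Acal_S$. For a loss $\ell$ with values in $[0,L]$ and a point $z=(x,y)$, write $f_S(z)=\ell(\Acal_S(x),y)$. The population risk, empirical risk and generalization error are
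\[
\rpop(S)=\E_{z}f_S(z),\qquad \remp(S)=\frac1n\sum_{i=1}^n f_S(z_i),\qquad G=\rpop(S)-\remp(S),
\]
where $\E_z$ averages over a fresh point $z\sim P$. Two samples are \emph{neighbors} if they differ in at most one position. For $0<\gamma\le L$ and $0<q\le1$, we call $\Acal$ \emph{$(\gamma,q)$-stable} on $P$ if all neighbors $S,S'$ satisfy
\begin{equation}\label{def}
\sup_z|f_S(z)-f_{S'}(z)|\le\gamma
\qquad\text{and}\qquad
\E_z|f_S(z)-f_{S'}(z)|\le q\gamma .
\end{equation}
The first condition is uniform $\gamma$-stability, and for $q=1$ the second adds nothing. A uniformly $\gamma$-stable algorithm satisfies the second condition if it is \emph{$q$-local}, meaning that $P\{z:f_S(z)\ne f_{S'}(z)\}\le q$ for all neighbors. Our lower bounds use $q$-local algorithms, and our upper bounds assume only \eqref{def}.

Small values of $q$ are common. A rule that predicts separately in each cell of a fixed partition is $q$-local if the cells have mass at most $q/2$. For another example, take a linear predictor whose weights move by at most $\gamma$ in Euclidean norm between neighbors, with a $1$-Lipschitz loss and $\|x\|\le1$. It is $(\gamma,q)$-stable whenever $\E xx^\top\preceq q^2I$, so isotropic data in dimension $D$ give $q=D^{-1/2}$.

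Our starting point is the hard instance of \citet{liu2020}. It takes a separate majority vote on each of $4n^2$ coordinates, and is $q$-local with $q=1/(2n^2)$. It has $G=\Omega(\gamma+L/\sqrt n)$ with constant probability, and its authors ask for the dependence on the failure probability. To measure how far instances of this kind can go, define
\[
Q(\delta)=\inf\big\{t:\ \P(G>t)\le\delta\ \text{ for every learning problem and every $(\gamma,q)$-stable algorithm}\big\},
\]
where $n,\gamma,q,L$ are given.

\begin{thm}[informal]\label{informal}
Suppose that $q$ is smaller than every inverse power of $\log n$, that the sampling error is negligible, and that the errors in question are at most $L$. For fixed non-integer $t>0$, the largest possible value of $\P(G>t\gamma)$ is $q^{\lfloor t\rfloor+o(1)}$. Correspondingly, away from the jumps of the ceiling function,
\begin{equation}\label{stair}
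Q(\delta)=(1+o(1))\,\gamma\left\lceil\frac{\log(1/\delta)}{\log(1/q)}\right\rceil .
\end{equation}
Without these assumptions, $Q(\delta)=\Theta\Big(\min\Big\{L,\ \gamma+\gamma\frac{\log(1/\delta)}{\log(e/q)}+L\sqrt{\frac{\log(1/\delta)}{n}}\Big\}\Big)$.
\end{thm}

Thus the worst-case error is asymptotically a whole multiple of $\gamma$, although the loss is real-valued. For example, let $L=1$, $\gamma=n^{-1/3}$ and $q=1/(2n^2)$. The worst-case error is $(1+o(1))\gamma$ at $\delta=n^{-0.1}$, and it is still $(1+o(1))\gamma$ at $\delta=n^{-1.9}$. At $\delta=n^{-2.1}$ it is $(2+o(1))\gamma$, and it stays there until $\delta$ reaches $n^{-4}$.

\subsection{Review of upper and lower bounds}

Write $p=\log\frac1\delta$. For uniformly stable algorithms, \citet{bousquet2002} proved that $G=O(\gamma\sqrt{np}+L\sqrt{p/n})$ with probability $1-\delta$. \citet{feldman2018,feldman2019} and \citet{bousquet2020} reduced the first term to $\gamma p\log n$. Recently \citet{nguyen2026a} removed the logarithm, obtaining
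\begin{equation}\label{best}
G=O\big(\gamma p+L\sqrt{p/n}\big).
\end{equation}
In the other direction, \citet{dewasurendra2026} extended the lower bound of \citet{liu2020} to small probabilities and showed that \eqref{best}, capped at $L$, is attained. See also \citet[Proposition~4]{nguyen2026b}.

These results determine $Q(\delta)$ up to constants for $q=1$. For small $q$ they leave the stability term anywhere between the $\gamma$ of Liu and Lu and the $\gamma p$ of \eqref{best}. Theorem~\ref{informal} improves both ends, and \eqref{stair} also identifies the leading constant.

\subsection{Other related works}

Averaging the change in loss over the test point is the idea behind hypothesis stability \citep{rogers1978,devroye1979,bousquet2002}; \citet{kutin2002} compare many variants. Hypothesis stability also averages over the sample and yields polynomial tails, whereas \eqref{def} holds for all samples. Exponential bounds under other refinements of stability appear in \citet{abou2019} and \citet{deng2021}. The latter bound the change by a fixed function of the training point and the test point. In \eqref{def}, the affected test points may depend on the whole sample, and our constructions rely on this.

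Several ingredients of our proofs come from earlier work. The device of taking exponentially many independent features, and responding with a ramp to an extreme count, is from \citet{dewasurendra2026}. We make it local without lowering the slope of the ramp, using the random coding argument from list decoding \citep{elias1991}. Our upper bounds use a dyadic decomposition as in \citet{bousquet2020}, and the count of random fixed points introduced by \citet{nguyen2026a}. The source of the staircase is Lemma~\ref{order}. Its proof averages over orderings and uses convexity, as \citet{hoeffding1963} does for $U$-statistics.

\section{Preliminaries}

Throughout, logarithms are natural, $\|\cdot\|_s$ is the $L_s$ norm of a random variable, and $c,C,C_0,C_1,C_2$ are positive universal constants. The lower bounds need an anti-concentration estimate far out in a binomial tail.

\begin{lem}[binomial tails]\label{binom}
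Let $0<\rho\le1/32$ and $\tau_j=\P(\Bin(n,\rho)\ge j)$. For integers $a\ge n/2$ and $0\le k\le n-a$,
\[
\tau_a\le e^{-n}\qquad\text{and}\qquad \tau_{a+k}\ge\frac{\tau_a}{2}\left(\rho\cdot\frac{n-a-k+1}{n}\right)^k .
\]
\end{lem}
\begin{proof}
First, $\tau_a\le 2^n\rho^{n/2}\le 8^{-n/2}\le e^{-n}$. The point probabilities $p_j$ satisfy $p_{j+1}/p_j=\frac{n-j}{j+1}\cdot\frac{\rho}{1-\rho}$. This ratio is at most $1/2$ for $j\ge a$, so $p_a\ge\tau_a/2$. It is at least $\rho(n-a-k+1)/n$ for $a\le j<a+k$. Now use $\tau_{a+k}\ge p_{a+k}$.
\end{proof}

The upper bounds compare cross-validation averages at different training sizes.

\begin{lem}[binomial domination]\label{order}
Let $(z_i)_{i\in J}$ be i.i.d.\ from $P$, with $J$ finite. For each $T\subseteq J$, let $u^T$ be a bounded function on $\Zcal$ determined by $(z_i)_{i\in T}$. Suppose that for some $\gamma>0$ and $q\in(0,1]$, and all $T$ and $i\notin T$,
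\[
\sup_z|u^{T\cup\{i\}}(z)-u^T(z)|\le\gamma,\qquad \E_z|u^{T\cup\{i\}}(z)-u^T(z)|\le q\gamma .
\]
For $0\le j<|J|$, let $B_j$ be the average of $u^T(z_i)$ over all pairs $(T,i)$ with $|T|=j$ and $i\in J\setminus T$. Then for $0\le j_0\le j_1<|J|$ and every convex nondecreasing $\varphi:[0,\infty)\to\mathbb R$,
\[
\E\,\varphi\big(|B_{j_1}-B_{j_0}|/\gamma\big)\le\E\,\varphi\big(\Bin(j_1-j_0,q)\big).
\]
\end{lem}
\begin{proof}
Let $\pi$ be a uniformly random ordering of $J$, and let $T_j=\{\pi(1),\dots,\pi(j)\}$. For $1\le j<|J|$, the pair $(T_j,\pi(j+1))$ is uniform among the pairs defining $B_j$. Likewise $(T_{j-1},\pi(j+1))$ is uniform among those defining $B_{j-1}$. Hence
\[
B_{j_1}-B_{j_0}=\E_\pi\sum_{j=j_0+1}^{j_1}\big(u^{T_j}-u^{T_{j-1}}\big)(z_{\pi(j+1)}).
\]
Let $\gamma\xi_j$ be the absolute value of the $j$th summand. By Jensen's inequality, it suffices to bound $\E\varphi(\sum_j\xi_j)$ for fixed $\pi$.

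Condition on $z_{\pi(1)},\dots,z_{\pi(j)}$. This determines the earlier summands, while $\xi_j$ lies in $[0,1]$ and has conditional mean at most $q$. So, for each $v\ge0$, the conditional mean of $\varphi(v+\xi_j)$ is at most $(1-q)\varphi(v)+q\varphi(v+1)$. This is again a convex nondecreasing function of $v$. We can therefore replace the $\xi_j$ by independent Bernoulli$(q)$ variables, one at a time, starting from the last.
\end{proof}

Lemma~\ref{order} says that each additional training point moves the average, at worst, like a coin that pays $\gamma$ with probability $q$. To gain noticeably more than $(k-1)\gamma$, one needs $k$ successes.

We also use two standard inequalities, which follow from Theorems~3.5 and~4.1 of \citet{pinelis1994}.

\begin{lem}[moment inequalities]\label{moments}
Let $s\ge2$.
\begin{enumerate}
\item[(i)] If $D$ is a sum of at most $m$ martingale differences in a separable Hilbert space, each of norm at most $\beta$, then $(\E\|D\|^s)^{1/s}\le C\beta\sqrt{sm}$.
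\item[(ii)] If $X_1,\dots,X_m$ are i.i.d.\ real random variables with mean zero, then
\[
\Big\|\sum_iX_i\Big\|_s\le C\big(\sqrt{sm}\,\|X_1\|_2+s\,m^{1/s}\|X_1\|_s\big).
\]
\end{enumerate}
\end{lem}

Finally, we specify hard instances by giving the functions $f_S:\mathcal X\to[0,L]$ directly. Each instance is a regression problem with $\mathcal Y=[0,L]$, absolute loss and label $0$ almost surely. The algorithm ignores the training labels and predicts $\Acal_S(x)=f_S(x)$. By the triangle inequality, a uniform bound on $|f_S-f_{S'}|$ gives uniform stability for every label.

\section{Main Results}

We first construct the hard instance and show that it is optimal, which gives the staircase. We then determine the order of $Q(\delta)$ for all parameters. Put
\[
\Lambda=\log(en/q).
\]

\begin{thm}[lower bound]\label{lower}
Let $0<q\le\eps<1$, and let $k\ge0$ be an integer with $k+1\le\eps n/4$ and $(k+1)\gamma\le L$. There is a uniformly $\gamma$-stable, $q$-local algorithm, for the uniform distribution on $O(n^2+n\Lambda/q)$ points and a loss in $[0,L]$, such that
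\[
\P\big(G\ge(1-\eps)(k+1)\gamma\big)\ \ge\ \frac1{44}\left(\frac{\eps q}{610\,\Lambda}\right)^k .
\]
\end{thm}

\begin{proof}
The algorithm stores many small subsets of the domain. When the sample has unusually many points in one of them, it lowers the loss on that subset by $\gamma$ for each extra point. An extra point costs a factor of about $q$ in probability. The difficulty is that some samples trigger many subsets at once, which would violate locality. We therefore fade the response out near such samples, and show that this rarely affects a sample on which we need it.

Set
\[
b=\lceil6\Lambda\rceil,\qquad \rho=\frac q{8b},\qquad d=\max\{4n^2,\lceil n/\rho\rceil\},\qquad a=\lceil(1-\eps/2)n\rceil .
\]
Then $\rho\le1/32$ and $n-a-k+1>\eps n/4\ge1$, so Lemma~\ref{binom} applies. Let $M=\lfloor e^{-(k+1)}/\tau_a\rfloor$ and $\mu=M\tau_a$. Since $\tau_a\le e^{-n}\le e^{-(k+1)}$,
\begin{equation}\label{mu}
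\tfrac12e^{-(k+1)}\le\mu\le e^{-(k+1)},\qquad \tau_{a+k}\ge\tfrac12\tau_a(\eps\rho/4)^k .
\end{equation}
Also $d\le9n^2b/q$, and therefore
\begin{equation}\label{list}
\log(nd)\le3\Lambda+\log b\le b .
\end{equation}

Let $P$ be uniform on $[d]$, and let $H_1,\dots,H_M$ be subsets of $[d]$, to be chosen later. Call an index $h$ \emph{small} if $|H_h|\le4\rho d$. Let $N_h(S)$ be the number of distinct points of $S$ in $H_h$. The \emph{list} of $S$ is $\{h:N_h(S)\ge a\}$, and $S$ is \emph{crowded} if its list has more than $b$ members. Let $r(S)$ be the Hamming distance from $S$ to the set of crowded samples, with $r(S)=\infty$ if there are none. Define
\[
\phi_S(z)=\min\Big\{k+1,\ \ r(S),\ \max_{h\text{ small},\ z\in H_h}\big(N_h(S)-a+1\big)_+\Big\},\qquad
f_S(z)=\gamma\big(k+1-\phi_S(z)\big),
\]
where an empty maximum is $0$. Clearly $0\le f_S\le L$.

\proofpart{Part 1: stability and locality}

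Replacing one point changes each $N_h$ by at most $1$, and likewise $\min\{k+1,r\}$. Maxima and minima preserve this property, so the algorithm is uniformly $\gamma$-stable.

If $S$ is crowded, then $\phi_S\equiv0$. Otherwise $\phi_S$ is supported on at most $b$ sets, each of size at most $4\rho d$. Thus every sample satisfies
\begin{equation}\label{support}
P\{z:\phi_S(z)\ne0\}\le4\rho b=q/2,
\end{equation}
and the algorithm is $q$-local. Both conclusions hold for every choice of the sets $H_h$.

\proofpart{Part 2: events with large generalization error}

For $h\in[M]$, let $E_h$ be the event that
\begin{enumerate}
\item[(a)] the points of $S$ are distinct;
\item[(b)] $N_h(S)\ge a+k$ and $h$ is small;
\item[(c)] the list of $S$ contains no index other than $h$, and the list of each $S'$ within distance $k$ of $S$ contains fewer than $b$ indices other than $h$.
\end{enumerate}
These events are disjoint. On $E_h$, no sample within distance $k$ of $S$ is crowded, so $r(S)\ge k+1$. Hence $\phi_S=k+1$ on $H_h$, which contains at least $a$ training points. By \eqref{support},
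\[
G=\gamma\Big(\frac1n\sum_i\phi_S(z_i)-\E_z\phi_S(z)\Big)\ge(k+1)\gamma\Big(\frac an-\frac q2\Big)\ge(1-\eps)(k+1)\gamma .
\]

\proofpart{Part 3: choice of the sets}

Put each point of $[d]$ in each $H_h$ independently with probability $\rho$, and independently of $S$. Condition (a) has probability at least $1-n^2/(2d)\ge7/8$. Fix a sample satisfying it. Then (b) depends only on $H_h$ and (c) only on the other sets, so the two are independent.

We have $N_h(S)\ge a+k$ with probability $\tau_{a+k}$. Independently, $|H_h\setminus S|\le3\rho d$ with probability at least $2/3$, by Markov's inequality. Since $n\le\rho d$, condition (b) has probability at least $\frac23\tau_{a+k}$.

For any fixed $S'$, the indices belong to its list independently, each with probability at most $\tau_a$. So the list has at least $b$ members with probability at most $\binom Mb\tau_a^b\le\mu^b$. At most $(nd)^k$ samples lie within distance $k$ of $S$. By \eqref{mu} and \eqref{list}, condition (c) fails with probability at most
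\[
\mu+(nd)^k\mu^b\le e^{-1}+e^{-b}<\tfrac12 .
\]

Averaged over the choice of the sets, we obtain
\[
\P\Big(\bigcup_hE_h\Big)\ge M\cdot\frac78\cdot\frac23\,\tau_{a+k}\cdot\frac12\ge\frac{M\tau_{a+k}}4\ge\frac1{16e}\Big(\frac{\eps\rho}{4e}\Big)^k .
\]
Some fixed choice of the sets does at least as well. Since $\rho\ge q/(56\Lambda)$, the theorem follows.
\end{proof}

\begin{rem}
If $q\ge14\Lambda/n$, the domain has exactly $4n^2$ points, so it is no larger than that of \citet{liu2020}. The case $k=0$ corresponds to the $\Omega(\gamma)$ term in their bound.
\end{rem}

One might expect that asking for an error of only $1.01k\gamma$, instead of $(k+1)\gamma$, would allow a much larger probability when $k$ is small. The next theorem shows that it does not.

\begin{thm}[matching upper bound]\label{upper}
Let $n\ge3$ and $0<\eps<1$, and let $k\ge1$ be an integer. Every $(\gamma,q)$-stable algorithm with loss in $[0,L]$ satisfies
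\[
\P\left(G>(1+\eps)k\gamma+L\sqrt{\frac{k\log(1/q)}{2n}}\right)\le\left(\frac{C_0\Lambda^4q}{\eps^3}\right)^k .
\]
\end{thm}

\begin{proof}
We follow the cross-validation average as the training size grows from $0$ to $n-1$. All but the last few steps contribute little, because many points are still held out. Lemma~\ref{order} controls the last few steps. Passing from leave-one-out error to training error costs one more $\gamma$.

We may assume $C_0\Lambda^4q\le\eps^3$, since otherwise the claim is trivial. Taking $C_0\ge4$, we then have $q\le\eps/4$. For $T\subseteq[n]$ and fixed $z$, let
\[
u^T(z)=\E\big[\rpop(S)-f_S(z)\ \big|\ (z_i)_{i\in T}\big],
\]
defined by integrating out the other training points. Note that $\E_zu^T(z)=0$. An increment $u^{T\cup\{i\}}-u^T$ has the form $\E_z\Delta(z)-\Delta$, where $\Delta$ is an average of differences $f_S-f_{S'}$ between neighbors. Thus $|\Delta|\le\gamma$, $\E_z|\Delta|\le q\gamma$ and $\E_z\Delta^2\le q\gamma^2$. With $\gamma'=(1+q)\gamma$, every increment has
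\begin{equation}\label{incr}
\text{supremum norm}\le\gamma',\qquad L_1(P)\text{ norm}\le2q\gamma',\qquad L_2(P)\text{ norm}\le\gamma\sqrt q .
\end{equation}
Define $B_j$ as in Lemma~\ref{order}, with $J=[n]$. We have $G=\frac1n\sum_iu^{[n]}(z_i)$ and $B_{n-1}=\frac1n\sum_iu^{[n]\setminus\{i\}}(z_i)$. So for every $1\le m\le n$,
\begin{equation}\label{split}
G\le\gamma'+(B_{n-1}-B_{n-m})+(B_{n-m}-B_0)+B_0 .
\end{equation}

\proofpart{Part 1: the early steps}

Let $s=k\Lambda$, so that $s\ge\max\{2,\log n\}$. We claim that
\begin{equation}\label{bulk}
\|B_{n-m}-B_0\|_s\le C_1\gamma\Big(s\sqrt q\,\log n+\frac{s^{3/2}}{\sqrt m}\Big).
\end{equation}
Put $m_r=\min\{2^rm,n\}$, and consider $r\ge0$ with $m_r<n$. The difference $B_{n-m_r}-B_{n-m_{r+1}}$ is the average of
\[
Y=\frac1{m_r}\sum_{i\notin T}D(z_i),\qquad D=u^T-u^U,
\]
over all $U\subset T$ with $|U|=n-m_{r+1}$ and $|T|=n-m_r$. Fix $U$ and $T$. Revealing the points indexed by $T\setminus U$ one at a time writes $D$ as a sum of at most $m_r$ martingale differences satisfying \eqref{incr}. Apply Lemma~\ref{moments}(i) in $L_2(P)$, and also in $\mathbb R$ at each fixed test point. For $i\notin T$ this gives
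\[
\big\|\,\|D\|_{L_2(P)}\big\|_s\le C\gamma\sqrt{s\,m_rq},\qquad \|D(z_i)\|_s\le C\gamma\sqrt{s\,m_r}.
\]
Given $(z_i)_{i\in T}$, the summands of $Y$ are i.i.d.\ with mean zero. Apply Lemma~\ref{moments}(ii) conditionally, take $L_s$ norms, and use $m_r^{1/s}\le e$. We obtain
\[
\|Y\|_s\le C\gamma\big(s\sqrt q+s^{3/2}m_r^{-1/2}\big).
\]
There are at most $\lceil\log_2n\rceil$ values of $r$, and the second terms form a geometric series. Summing proves \eqref{bulk}.

Now take $m=\min\{n,\lceil C_2k\Lambda^3/\eps^2\rceil\}$. If $m=n$, then $B_{n-m}-B_0=0$. Otherwise
\[
\frac{s^{3/2}}{\sqrt m}\le\frac{\eps k}{\sqrt{C_2}},\qquad s\sqrt q\,\log n\le k\Lambda^2\sqrt q\le\frac{\eps k}{\sqrt{C_0}} .
\]
For large enough $C_2$ and $C_0$, the right side of \eqref{bulk} is then at most $\eps k\gamma/(4e)$. In both cases Markov's inequality gives
\begin{equation}\label{e1}
\P\big(B_{n-m}-B_0>\eps k\gamma/4\big)\le e^{-s}\le q^k .
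\end{equation}

\proofpart{Part 2: the last steps}

Apply Lemma~\ref{order} with parameters $(\gamma',2q)$ and $\varphi(v)=(v-k+1)_+$. Every integer $N\ge0$ satisfies $\varphi(N)\le\binom Nk$. For $N\sim\Bin(m-1,2q)$ we have $\E\binom Nk=\binom{m-1}k(2q)^k$. Markov's inequality and $\binom{m-1}k\le(e(m-1)/k)^k$ now yield
\begin{equation}\label{e2}
\P\big(B_{n-1}-B_{n-m}>(k-1+\eps/4)\gamma'\big)\le\frac4\eps\binom{m-1}k(2q)^k\le\frac4\eps\Big(\frac{2eC_2\Lambda^3q}{\eps^2}\Big)^k .
\end{equation}

It remains to bound $B_0$. It is an average of $n$ i.i.d.\ centered variables that lie in an interval of length $L$. By Hoeffding's inequality,
\begin{equation}\label{e3}
\P\Big(B_0>L\sqrt{k\log(1/q)/(2n)}\Big)\le q^k .
\end{equation}
Outside the events in \eqref{e1} and \eqref{e2}, the first three terms of \eqref{split} sum to at most
\[
(k+\eps/4)(1+\eps/4)\gamma+\eps k\gamma/4\le(1+\eps)k\gamma .
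\]
Adding the probabilities in \eqref{e1}--\eqref{e3} proves the theorem, provided $C_0$ is large enough in terms of $C_2$.
\end{proof}

\begin{cor}[the staircase]\label{cor}
Let $n\to\infty$, with $\gamma,q,L,\delta$ depending on $n$, and put $\kappa=\log(1/\delta)/\log(1/q)$. Suppose that $\kappa$ tends to a positive non-integer or to $\infty$, and that
\[
\frac{\log(1/q)}{\log\log n}\to\infty,\qquad \lceil\kappa\rceil\gamma\le L,\qquad L\sqrt{\frac{\log(1/\delta)}n}=o\big(\lceil\kappa\rceil\gamma\big).
\]
Then $Q(\delta)=(1+o(1))\lceil\kappa\rceil\gamma$.
\end{cor}
\begin{proof}
Fix $\eps\in(0,1)$. The first displayed assumption gives $q\to0$ and $\Lambda=q^{-o(1)}$. So the probability bounds in Theorems~\ref{lower} and~\ref{upper} are $\frac1{44}q^{(1+o(1))k}$ and $q^{(1-o(1))k}$, uniformly in $k$. We compare them with $\delta=q^\kappa$.

If $\kappa$ has a finite limit, take $k=\lceil\kappa\rceil-1$ in Theorem~\ref{lower} and $k=\lceil\kappa\rceil$ in Theorem~\ref{upper}. If $\kappa\to\infty$, take $k=\lfloor(1-\eps)\kappa\rfloor$ and $k=\lceil(1+\eps)\kappa\rceil$, respectively. The last two assumptions imply $\log(1/\delta)=o(n)$, hence $\kappa=o(n)$, so Theorem~\ref{lower} applies for large $n$.

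In each case the first probability bound eventually exceeds $\delta$, and the second is eventually below $\delta$. The sampling term in Theorem~\ref{upper} is $o(\lceil\kappa\rceil\gamma)$, because $k\log(1/q)=O(\log(1/\delta))$. All limit points of $Q(\delta)/(\lceil\kappa\rceil\gamma)$ therefore lie in $[(1-\eps)^2,(1+\eps)^2]$. Let $\eps\to0$.
\end{proof}

The factors of $\Lambda$ above matter when $q$ is not small compared with $1/\log n$. Our last theorem removes them, and every asymptotic assumption, at the price of the leading constant.

\begin{thm}[all parameters]\label{all}
Let $n\ge1$, $0<\gamma\le L$, $0<q\le1$ and $p=\log(1/\delta)\ge3$. Then $c\,\Psi\le Q(\delta)\le C\,\Psi$, where
\[
\Psi=\min\Big\{L,\ \gamma+\frac{\gamma p}{\log(e/q)}+L\sqrt{\frac pn}\Big\}.
\]
The lower bound holds even for $q$-local algorithms.
\end{thm}

\begin{proof}
For the lower bound we give one instance for each term. For the upper bound we follow \citet{nguyen2026a} in writing an exponential moment as an expected number of fixed points. Bounding pairs of fixed points involves changes in loss at training points, where the second condition in \eqref{def} says nothing. We avoid this by ordering each pair so that only changes at freshly drawn points need to be estimated.

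\proofpart{Part 1: the lower bound}

Let $P$ be uniform on $[0,1]$ and $f_S(z)=\gamma\mathbf 1[z\notin S]$. This algorithm is uniformly $\gamma$-stable and $q$-local, and $G=\gamma$ always. Hence $Q(\delta)\ge\gamma$.

Next let $z$ be a fair bit and $f_S(z)=Lz$, so that $2nG/L$ is a sum of $n$ independent random signs. A sum of $j$ such signs exceeds $\sqrt j/2$ with probability at least $3/32$ \citep[Lemma~2.2]{liu2020}. Split the signs into $t=\min\{n,\lfloor p/3\rfloor\}$ blocks of size at least $n/(2t)$. Then $G\ge L\sqrt{t/(32n)}$ with probability at least $(3/32)^t>\delta$. Hence $Q(\delta)\ge cL\min\{1,\sqrt{p/n}\}$.

For the middle term, let $k=\lfloor p/(8\log(e/q))\rfloor$. If $k=0$, the first instance covers this term. If $k>n/4$, the second gives $Q(\delta)\ge cL$. So assume $1\le k\le n/4$. We use a sparse variant of the construction of \citet{dewasurendra2026}.

Take $\rho=q/32$ and $a=\lceil n/2\rceil$ in Lemma~\ref{binom}. Let $M=\lfloor1/(2\tau_a)\rfloor$, so that $1/4\le M\tau_a\le1/2$. Let $z\in\{0,1\}^M$ have independent Bernoulli$(\rho)$ coordinates, and define
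\[
N_h=\sum_iz_i(h),\qquad w_h=\Big(N_h-\max_{h'\ne h}N_{h'}\Big)_+,\qquad f_S(z)=L-\min\Big\{L,\ \frac\gamma2\max_hw_hz(h)\Big\}.
\]
A replacement changes each $w_h$ by at most $2$, which gives uniform $\gamma$-stability. At most one $w_h$ is positive, so $P\{f_S\ne L\}\le\rho$, which gives $q$-locality.

Consider the event that one count is at least $a+k$ and all the others are below $a$. Since $n-a-k+1\ge n/4$, Lemma~\ref{binom} shows that its probability is at least
\[
M\tau_{a+k}(1-M\tau_a)\ge\tfrac1{16}(\rho/4)^k>(q/e)^{8k}\ge\delta .
\]
On this event $G\ge(\frac12-\rho)\min\{L,\gamma k/2\}\ge\frac18\min\{L,\gamma k\}$. The three instances together give $Q(\delta)\ge c\,\Psi$.

\proofpart{Part 2: an exponential moment}

Put $\eta=\log(1+1/q)$ and take $0<\lambda\le\min\{\frac1{2L},\frac{\eta}{32n\gamma}\}$. We show that
\begin{equation}\label{mgf}
\E\,\Pi(S)\le3e^{8\lambda n\gamma},\qquad\text{where}\quad \Pi(S)=\prod_{i=1}^n\Big(1+\lambda\big(\rpop(S)-f_S(z_i)\big)\Big).
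\end{equation}
Draw $2n$ independent points $z_i^0,z_i^1$ from $P$, and independent $U_1,\dots,U_n$ uniform on $[-1,1]$. For $\omega\in\{0,1\}^n$, write $f_\omega$ for the loss function learned from $(z_i^{\omega_i})_{i\le n}$. Call $\omega$ \emph{fixed} if for every $i$,
\begin{equation}\label{fixed}
\omega_i=1\iff U_i\le\lambda\big(f_\omega(z_i^0)-f_\omega(z_i^1)\big).
\end{equation}
Let $F$ be the number of fixed $\omega$. For a given $\omega$, denote the selected points by $S=(z_i)$ and the unselected ones by $(z_i')$. Given the points, the $i$th condition in \eqref{fixed} has probability
\[
\alpha_i=\tfrac12\big(1+\lambda(f_S(z_i')-f_S(z_i))\big).
\]
Integrating out the $z_i'$ and summing over $\omega$ gives $\E F=\E\,\Pi(S)$.

Suppose $\omega$ and $\omega'$ differ exactly on a set $J$ of size $j\ge1$. Put
\[
\Delta=f_\omega-f_{\omega'},\qquad W(\omega,\omega')=\frac1j\sum_{i\in J}\Delta(z_i').
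\]
Exchanging the roles of $\omega$ and $\omega'$ gives $W(\omega',\omega)=-\frac1j\sum_{i\in J}\Delta(z_i)$. For $i\in J$, the $i$th conditions for $\omega$ and $\omega'$ both hold with conditional probability $\frac\lambda2(\Delta(z_i')-\Delta(z_i))_+$. If all these probabilities are positive, the AM--GM inequality bounds their product by
\[
\Big(\frac\lambda2\big(W(\omega,\omega')+W(\omega',\omega)\big)\Big)^j .
\]
Consequently, given points for which $W(\omega,\omega')\ge W(\omega',\omega)$, both $\omega$ and $\omega'$ are fixed with probability at most
\[
\big(\lambda W(\omega,\omega')_+\big)^j\prod_{i\notin J}\alpha_i .
\]
The first factor does not involve the $z_i'$ with $i\notin J$. Integrating these out turns the product into at most $4^j2^{-n}\Pi(S)$, because each factor of $\Pi(S)$ is at least $1/2$. Every unordered pair satisfies $W(\omega,\omega')\ge W(\omega',\omega)$ in at least one order. Therefore
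\begin{equation}\label{pairs}
\E\binom F2\le\E\,\Pi(S)\sum_{j=1}^n\binom nj(4\lambda)^jK_j ,
\end{equation}
where $K_j$ is any bound on $\E[W(\omega,\omega')_+^j\mid S]$ that holds for all $S$ and all $J$ of size $j$.

To find $K_j$, fix $S$. For $T\subseteq J$, let $S^T$ be $S$ with $z_i$ replaced by $z_i'$ for $i\in T$. Lemma~\ref{order} applies to the points $(z_i')_{i\in J}$ and the functions $u^T=f_S-f_{S^T}$. Here $B_0=0$, and uniform stability gives $W(\omega,\omega')\le\gamma+B_{j-1}$. Let $N\sim\Bin(j,q)$, so that $\E e^{\eta N}=2^j$. Using $\varphi(v)=(1+v)^j$ and $v^j\le(\frac{j}{e\eta})^je^{\eta v}$, we get
\[
\E[W(\omega,\omega')_+^j\mid S]\le\gamma^j\,\E(1+N)^j\le(2\gamma)^j\Big(1+\Big(\frac{2j}{e\eta}\Big)^j\Big)=:K_j .
\]
Since $\binom nj\le(en/j)^j$, the sum in \eqref{pairs} is at most
\[
(1+8\lambda\gamma)^n-1+\sum_{j\ge1}\Big(\frac{16\lambda n\gamma}\eta\Big)^j\le e^{8\lambda n\gamma}.
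\]
Hence $(\E F)^2\le\E F+2\,\E\binom F2\le(1+2e^{8\lambda n\gamma})\,\E F$, which proves \eqref{mgf}.

\proofpart{Part 3: the upper bound}

We always have $G\le L$, so assume $p\le n$. The inequality $\log(1+v)\ge v-v^2$ for $|v|\le1/2$ gives $\log\Pi(S)\ge\lambda nG-\lambda^2nL^2$. By \eqref{mgf} and Markov's inequality, with probability at least $1-\delta$,
\[
G\le8\gamma+\lambda L^2+\frac{p+\log3}{\lambda n}.
\]
Choose $\lambda=\min\{\frac1{2L}\sqrt{p/n},\frac\eta{32n\gamma}\}$ and use $\log3\le p$. Then
\[
G\le8\gamma+\frac{64\,\gamma p}{\log(1+1/q)}+5L\sqrt{\frac pn}.
\]
Finally $\log(1+1/q)\ge\frac12\log(e/q)$, which completes the proof.
\end{proof}

Theorem~\ref{all} divides the coefficient of $\log\frac1\delta$ in \eqref{best} by $\log\frac eq$, and shows that no larger gain is possible. In particular, if $q$ is polynomially small in $n$ and $\delta\ge n^{-O(1)}$, the stability term is $\Theta(\gamma)$, as it is at constant probability.

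\section{Conclusion}

We determined how far the lower bound of \citet{liu2020} can be raised by algorithms in which one training point affects a fraction $q$ of the test points. The order of the worst-case error is settled for all parameters. In the regime of Corollary~\ref{cor}, the error is $(1+o(1))\gamma$ for all $\delta$ down to about $q$, and it gains exactly one more $\gamma$ each time $\delta$ shrinks by another factor of $q$. We do not know whether the same staircase holds when $q$ is larger than $1/\log n$, or whether a polynomial-time algorithm can attain it.

\end{document}
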